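# EXTRAPOLATION OF NEAREST NEIGHBOUR ERRORS TO THE BAYES RISK

Claude

*Autonomous unpublished manuscript*

The limiting error of the $K$-NN rule can exceed the Bayes risk by order $K^{-1/2}$. We ask how closely the errors of the orders $1,\dots,K$, taken together, determine the Bayes risk. For every fixed number of classes the exact order is $1/K$, and explicit weights attain it. If the number of classes is unrestricted, no function of these errors does better than order $(K\log K)^{-1/2}$. The weights can be applied to the cross-validation criterion of adaptive nearest neighbour discrimination, where they square the rate at which the Bayes risk is estimated.

*AMS subject classifications:* Primary 62H30; secondary 62G20, 41A10.

*Key words and phrases:* Bayes risk, cross-validation, extrapolation, nearest neighbour discrimination, plurality vote.

## 1. Introduction, Procedure and Results

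Let $(X,\theta)$ take values in $R^d\times\{1,\dots,M\}$, $M\ge2$. Let $p(x)$ be the vector of the probabilities $P(\theta=j\mid X=x)$, and write $p^*=\max_jp_j$. For a vector $N$ of vote counts, let $w_i(N)$ be the probability that class $i$ wins when ties for the largest count are broken uniformly at random. With $N$ multinomial $(k,p)$, put
$$A_k(p)=\sum_ip_i\,Ew_i(N).$$
The Bayes risk and the limiting error probability of the $k$-NN rule are
$$R^*=1-Ep^*(X),\qquad R^{(k)}=1-EA_k(p(X)).$$
The winning class $i$ satisfies $p^*-p_i\le\sqrt2\,\|N/k-p\|_2$. Hence, for every $M$,
$$0\le R^{(k)}-R^*\le\sqrt{2/k}.\tag{1}$$

Chen and Wang (1994) compute the leave-one-out error frequencies $L_n^{(k)}$ for all $k\le K=\lfloor(\log n)^{\sigma_0}\rfloor$, where $0<\sigma_0<1$. They select a minimiser $k^*$ and show that $L_n^{(k^*)}\to R^*$. In this range of orders the sampling error is negligible (Lemma 9). Their criterion therefore supplies, in effect, the whole list $R^{(1)},\dots,R^{(K)}$, of which only the least entry is used. How much more does the list tell us about $R^*$? We measure this by
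$$\mathcal E(K,M)=\inf_\phi\ \sup\ \big|\phi(R^{(1)},\dots,R^{(K)})-R^*\big|,$$
where $\phi$ is any function and the supremum is over all distributions with at most $M$ classes.

Bounds on $R^*$ from a single $R^{(k)}$ begin with Cover and Hart (1967). Devroye (1981) gave the sharp two-class bound, of order $k^{-1/2}$. Snapp and Xu (1995) estimate $R^*$ by extrapolating in the sample size. Wisler, Berisha, Spanias and Hero (2018) apply polynomial approximation to the label counts in neighbourhoods, for two classes, and the preprint arXiv:2612.48663 gives minimax rates for the limiting accuracy of a two-class vote. Liu (2026) describes two-class voting curves by a one-dimensional signed measure and points out that the description fails for plurality votes.

For $M=2$ our problem reduces to Bernstein's (1914) approximation of $|y|$, and we claim no novelty for that case. For $M\ge3$ the functions $A_1,\dots,A_K$ span at most $K$ dimensions in a polynomial space whose dimension is of order $K^{M-1}$, so the classical approximation theorems do not apply. We know of no earlier improvement on the order in (1) in this case.

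Below, $c$ and $C$ denote positive absolute constants, and $C_\gamma$ depends only on $\gamma$. The procedure is as follows. Suppose that
$$K\ge C_0M^2\log M,\tag{2}$$
where $C_0$ is a sufficiently large absolute constant. Put
$$m=M-1,\qquad J=\lfloor K/(64M)\rfloor,\qquad T=J^2M/(72m)^2 .$$
Let $\tau$ be $K/8$ plus a sum of independent variables, of which $2^jJ$ are uniform on $[0,4^{1-j}M]$ for each $j\ge0$. Thus $K/8\le\tau\le K/4$. Define
$$F(\lambda)=\Big(\frac{\sin\sqrt{T\lambda}}{\sqrt{T\lambda}}\Big)^{12m}Ee^{-\lambda\tau},\qquad f(t)=\frac1{2\pi}\int_{-\infty}^\infty F(iy)e^{iyt}\,dy,$$
$$Z=\int_{K/8}^{K/4}\frac{f(t)}{t^m}\,dt,\qquad a_k=\frac1Z\int_{K/8}^{K/4}\frac{f(t)}{t^m}\,\frac{e^{-t}t^k}{k!}\,dt.\tag{3}$$

**THEOREM 1.** *Assume (2). Then $\sum_{k=1}^K|a_k|\le e^{K/M}$. Suppose that a distribution with at most $M$ classes satisfies*
$$R^{(k)}-R^*\le Bk^{-\gamma},\qquad k\ge1,\tag{4}$$
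*with $B\ge1$ and $0<\gamma\le M-1$. Then*
$$-e^{-cK/M}\le\sum_{k=1}^Ka_kR^{(k)}-R^*\le C_\gamma B\,(M/K)^{2\gamma}.$$

By (1), condition (4) always holds with $\gamma=1/2$. The weights do not depend on $B$ or $\gamma$. Thus the first $K$ errors achieve the bound that (4) gives for a rule of order $(K/M)^2$.

**THEOREM 2.** (a) *$K\mathcal E(K,2)\to\beta/2$, where $\beta=0.2801\ldots$ is Bernstein's constant.*

(b) *Under (2), $\ c/K\le\mathcal E(K,M)\le CM/K$.*

(c) *If $K\ge2$ and $M\ge17K^4$, then $\ c/\sqrt{K\log K}\le\mathcal E(K,M)\le\sqrt{2/K}$.*

So the exponent is $1$ for each fixed $M$, but only $1/2$ uniformly in $M$. By Lemma 5, in case (c) there are two distributions whose first $K$ errors agree exactly and whose Bayes risks differ by at least $c/\sqrt{K\log K}$.

**THEOREM 3.** *Use the Euclidean distance. Suppose that $X$ has a density, $E\|X\|^r<\infty$ for some $r>0$, $p(\cdot)$ is Lipschitz, and (4) holds as in Theorem 1. With $M$ fixed and $K=\lfloor(\log n)^{\sigma_0}\rfloor$,*
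$$\sum_{k=1}^Ka_kL_n^{(k)}-R^*=O(K^{-2\gamma})\qquad\text{a.s.}$$
*If $R^{(k)}-R^*\asymp k^{-\gamma}$, then by comparison $L_n^{(k^*)}-R^*\asymp K^{-\gamma}$ a.s.*

Several tools in the proofs are borrowed. The function $F$ combines a Jackson kernel with the product construction of Ingham (1934). The beta integrals are of the kind used for hyper-Bessel functions (Kiryakova (1994)). The duality in Lemma 5 is used as in Lepski, Nemirovski and Spokoiny (1999). The passage from a grid to an interval in Lemma 6 goes back to Ehlich and Zeller (1964).

## 2. Proofs of the Theorems

We use nine lemmas. Lemmas 1–4 write the Poissonized error curve as a positive mixture of real exponentials, multiplied by a power, plus oscillating terms that the weights suppress. Lemmas 5–8 show that, when there are many classes, such oscillating terms prevent extrapolation. Lemma 9 handles the sampling error.

Let $N_1,\dots,N_M$ be independent Poisson variables with means $x_1,\dots,x_M$, and put $W_i(x)=Ew_i(N)$. For a nonempty $U\subset\{1,\dots,M\}$, let $H_U(x)$ be the probability that, for some $n\ge0$, $N_j=n$ on $U$ and $N_j=n-1$ off $U$. Write $b=|U|$, $s=\sum x_j$, $v=\prod x_j$ and $x^U=\prod_{j\in U}x_j$. For $b<M$,
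$$H_U(x)=e^{-s}x^U\sum_{l\ge0}\frac{v^l}{l!^M(l+1)^b}.\tag{5}$$
For the full set, $H_U$ is given by the right side of (5) with $U=\emptyset$ and $b=0$.

**LEMMA 1.** *Let $\omega_b=(b-1)!(M-b)!/M!$. Then $\sum_{U\ni i}\omega_{|U|}=1$ and, with $y_i=x_i$,*
$$W_i(x)=\sum_{U\ni i}\omega_{|U|}\int_{\{y_j>x_j,\ j\ne i\}}H_U(y)\prod_{j\ne i}dy_j .$$

PROOF. We have
$$w_i(N)=\int_0^1\prod_{j\ne i}\big\{uI(N_j\le N_i)+(1-u)I(N_j\le N_i-1)\big\}\,du .$$
Expand the product and condition on $N_i$. Then use $\omega_b=\int_0^1u^{b-1}(1-u)^{M-b}du$ and $P(N_j\le n)=\int_{x_j}^\infty e^{-y}y^n\,dy/n!$. ∎

Put $R^{(0)}=1-1/M$ and
$$g(t)=\sum_{k\ge0}\frac{e^{-t}t^k}{k!}\big(R^{(k)}-R^*\big)=E\sum_i\big(p^*(X)-p_i(X)\big)W_i\big(tp(X)\big).$$

**LEMMA 2.** *There is a positive measure $\nu$ on the triples $(s,\rho,b)$ with $s\ge1$, $0\le\rho\le s$ and $b\in\{0,\dots,m\}$, such that $\nu\{s\le S\}\le(MS)^{3M}$ for $S\ge1$ and*
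$$g(t)=t^m\sum_{\zeta^M=1}\int\zeta^{-b}e^{-t(s-\rho\zeta)}\,d\nu,\qquad t>0.\tag{6}$$
*The integrals converge absolutely.*

PROOF. Let $0\le b<M$, and let $(\mu)_l$ denote the rising factorial. Put $c_j=1$ for $j\le M-b$ and $c_j=2$ otherwise. Then
$$\frac{(Ml+b)!}{l!^M(l+1)^b}=b!\,M^{Ml}\prod_{j=1}^M\frac{((b+j)/M)_l}{(c_j)_l}=b!\,M^{Ml}\,EV^{Ml}.$$
Here $V^M$ is a product of independent beta variables with parameters $(b+j)/M$ and $c_j-(b+j)/M$; a variable whose second parameter is zero equals $1$. Put $s=\sum y_j$, $G=(\prod y_j)^{1/M}$ and $\rho=MGV\le s$. Then (5) becomes
$$H_U(ty)=\frac{b!\,y^U}{M}\,E\Big[\rho^{-b}\sum_{\zeta^M=1}\zeta^{-b}e^{-t(s-\rho\zeta)}\Big].$$
Insert this in Lemma 1 with $x=tp$, and rescale the variables of integration by $t$. Terms with $p_i=0$ and $b>0$ vanish and are omitted. Since $y_j\ge p_j$, we have $s\ge1$. Multiplying by $p^*-p_i$, summing over $i$ and averaging over $X$ gives (6) with a positive $\nu$.

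It remains to bound the mass. Since $\Gamma(j/M)\le M$ and $\Gamma>0.88$ on $(0,\infty)$,
$$EV^{-b}=\prod_{j=1}^M\frac{\Gamma(j/M)\Gamma(c_j)}{\Gamma((b+j)/M)\Gamma(c_j-b/M)}\le(2M)^M .$$
Also $b!\le M^b$. In $y^UG^{-b}$ the factor involving $y_i=p_i$ is at most $1$. Every other $y_j$ has an exponent in $[-1+1/M,1]$, so its integral over $[0,S]$ is at most $MS^2$. Hence
$$\nu\{s\le S\}\le(2M)^M(MS^2)^M\le(MS)^{3M}.$$
Finally, $y_i\le1$ gives $\rho\le Ms^{m/M}=o(s)$, which proves absolute convergence. ∎

In the next two lemmas (2) is assumed. It implies that $mT\asymp(K/M)^2$ and $K\le mT\le J^2/3$, and that $J/(M\log J)$ is as large as we please when $C_0$ is large.

**LEMMA 3.** *If $\operatorname{Re}\lambda\ge0$ and $|\lambda|\ge1/M$, then*
$$|F(\lambda)|\le\exp\big(-J\sqrt{M|\lambda|}/6\big).\tag{7}$$
*Moreover $f$ is real, $|f|\le Ce^{J/6}$, and $F(\lambda)=\int_{K/8}^{K/4}e^{-\lambda t}f(t)\,dt$ for all $\lambda$.*

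PROOF. The first factor of $F$ is entire, with modulus at most
$$\exp\big(12m\sqrt{T|\lambda|}\big)=\exp\big(J\sqrt{M|\lambda|}/6\big).$$
For $\operatorname{Re}\lambda\ge0$, the uniform law on $[0,a]$ has a Laplace transform of modulus at most $\min(1,2/(a|\lambda|))$. So if $4^j\le M|\lambda|<4^{j+1}$, then
$$|Ee^{-\lambda\tau}|\le2^{-2^jJ}\le\exp\big(-J\sqrt{M|\lambda|}/3\big).$$
This proves (7). On the rest of the half-plane $|F|\le e^{J/6}$, and the bound on $f$ follows.

The entire function $e^{3K\lambda/16}F(\lambda)$ has exponential type at most $K/16$ and is square integrable on the imaginary axis. The Paley–Wiener theorem gives the integral formula. The function $f$ is real because $F(\bar\lambda)=\overline{F(\lambda)}$. ∎

**LEMMA 4.** *We have $Z\ge cJ^{-2m}$. Under (4),*
$$0\le Z^{-1}\int F(s-\rho)\,d\nu\le C_\gamma B\,(mT)^{-\gamma}.$$

PROOF. Let $g_0(t)$ be the term $\zeta=1$ of (6), and let $t\ge K/8$. For $\zeta\ne1$ we have $1-\operatorname{Re}\zeta\ge8/M^2$. Hence $|e^{-t(s-\rho\zeta)}|$ is at most $e^{-4t/M^2}e^{-t(s-\rho)}$ if $\rho\ge1/2$, and at most $e^{-ts/2}$ otherwise. By (2),
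$$|g-g_0|\le Me^{-4t/M^2}g_0+Mt^m\sum_{S\ge1}(2MS)^{3M}e^{-tS/2}\le\tfrac12g_0+e^{-t/4}.$$
Condition (4) and the Poisson tail bound give $g(t)\le B(t/2)^{-\gamma}+e^{-t/8}$. Therefore
$$\int e^{-t(s-\rho)}\,d\nu\le C_\gamma B\,t^{-m-\gamma},\qquad t\ge K/8.\tag{8}$$

Fix $\tau$. Put $u=\tau/T\le m/4$ and $\varphi(x)=e^{-ux}(\sin\sqrt x/\sqrt x)^{12m}$, so that $F(\lambda)=E\varphi(T\lambda)\ge0$ for $\lambda\ge0$. On $[0,\pi^2)$ the function $\ell=-\log\varphi$ is convex, with
$$\ell'(x)=u+12m\sum_{j\ge1}(\pi^2j^2-x)^{-1}.$$
In particular $2m\le\ell'\le3m$ on $[0,1]$, and $\ell''\le Cm$ on $[0,2]$.

Choose $x_0\in[1/3,1/2]$ with $x_0\ell'(x_0)=m$. Put $\kappa=m/x_0$ and $Y=e^m\varphi(x_0)$. The tangent at $x_0$ gives $\varphi(x)\le Ye^{-\kappa x}$ on $[0,\pi^2]$, and hence $Y\ge1$. The bound on $\ell''$ gives $\varphi(x)\ge cYe^{-\kappa x}$ when $x\ge0$ and $|x-x_0|\le m^{-1/2}$. By Chebyshev's inequality, the gamma law with shape $m$ and rate $\kappa$ gives this interval mass at least $3/4$. Thus
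$$Z_\tau:=\frac1{(m-1)!}\int_0^\infty\lambda^{m-1}\varphi(T\lambda)\,d\lambda\ge cY(\kappa T)^{-m}\ge cJ^{-2m}.$$
Lemma 3 shows that $Z=EZ_\tau$, which proves the first assertion.

On $[2^j,2^{j+1}]$ we have $\varphi(x)\le2^{-6mj}e^{-ux}$. So for all $\lambda\ge0$,
$$\varphi(T\lambda)\le Ye^{-\kappa T\lambda}+\sum_{j\ge3}e^m2^{-6mj}\exp\{-(\tau+mT2^{-j-1})\lambda\}.$$
Apply (8) to each term, using $2m\le\kappa\le3m$ and $\gamma\le m$:
$$\int\varphi\big(T(s-\rho)\big)\,d\nu\le C_\gamma B(\kappa T)^{-m}(mT)^{-\gamma}\Big[Y+\sum_{j\ge3}(12e\,2^{-4j})^m\Big]\le C_\gamma B(mT)^{-\gamma}Z_\tau .$$
Now average over $\tau$. ∎

**LEMMA 5.** *With $p$ ranging over the probability vectors of length $M$,*
$$\mathcal E(K,M)=\min_{\alpha_0,\dots,\alpha_K}\max_p\Big|p^*-\alpha_0-\sum_{k=1}^K\alpha_kA_k(p)\Big|.$$
*There are two distributions with the same $R^{(1)},\dots,R^{(K)}$ whose Bayes risks differ by $2\mathcal E(K,M)$.*

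PROOF. Call the right side $\varepsilon$. An affine $\phi$ shows that $\mathcal E\le\varepsilon$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ of total variation $1$ that annihilates $1,A_1,\dots,A_K$ and has $\int p^*d\mu=\varepsilon$. Take the probability measures $2\mu^+$ and $2\mu^-$ as the laws of $p(X)$. ∎

In Lemmas 6–8, $K$ exceeds a large absolute constant, $M\ge17K^4$ and $\varepsilon=\mathcal E(K,M)$. Let
$$\Sigma_h=\Big\{p\in[0,1]^h:\ s=\sum p_j\le1\Big\}.$$
Complete $p\in\Sigma_h$ to a probability vector by adding $D$ small classes, each of probability $(1-s)/D$. Write $\bar A_k(p)$ for the limit of $A_k$ at this vector as $D\to\infty$.

**LEMMA 6.** *There are $\alpha_1,\dots,\alpha_K$ with $\sum\alpha_k=1$ and $\sum(k-1)\alpha_k=0$ such that $\Phi=\sum\alpha_k\bar A_k$ satisfies*
$$|\Phi(p)-p^*|\le C(\varepsilon+K^{-2}),\qquad p\in\Sigma_h,\quad 1\le h\le K.\tag{9}$$

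PROOF. $A_k$ is the probability that $k$ draws elect the class of one further draw. If $j\ge1$ of these $k+1$ draws fall in small classes, a given pattern of coincidences among them with $b$ blocks has probability $D(D-1)\cdots(D-b+1)/D^j$. So $A_k$ is a polynomial in $1/D$ of degree at most $k$.

Take the minimising coefficients of Lemma 5, fix $p\in\Sigma_h$, and write $\Pi(1/D)=p^*-\alpha_0-\sum\alpha_kA_k$. With $D_0=4K^2$,
$$|\Pi(1/D)|\le\varepsilon+1/D_0,\qquad D_0\le D\le D_0^2.$$
Every point of $[0,1/D_0]$ lies within $D_0^{-2}$ of such a $1/D$. On this interval Markov's polynomial inequality gives $\|\Pi'\|\le2K^2D_0\|\Pi\|$. Therefore $|\Pi(0)|\le\|\Pi\|\le2(\varepsilon+1/D_0)$.

The cases $h=1$, $p=0$ and $h=1$, $p=1$ show that $\alpha_0$ and $1-\sum_{k\ge1}\alpha_k$ are $O(\varepsilon+K^{-2})$. Drop $\alpha_0$ and adjust $\alpha_1$ to make the sum equal to $1$. Finally $\bar A_1=\bar A_2=\sum p_j^2$, so weight can be moved between $\alpha_1$ and $\alpha_2$ to meet the second constraint without changing $\Phi$. ∎

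Put $Q(z)=\sum\alpha_kz^k=zQ_1(z)$, so that $Q_1(1)=1$ and $Q_1'(1)=0$. We now express $\Phi$ through $Q$. If $e^{x_1+\dots+x_h}\varphi(x)=\sum_Nc_Nx^N$, define
$$[\varphi]_r(p)=\sum_Nc_Np^NQ^{(|N|+r)}(1-s),$$
where $r=-1$ is allowed when $c_0=0$. Termwise differentiation gives
$$\partial_j[\varphi]_r=[\partial_j\varphi]_{r+1}.\tag{10}$$

From here on $w_i$, $W_i$, $H_U$ and $\omega_b$ refer to $h$ classes. These classes receive the counts $N$ with probability $(p^N/N!)(d/dz)^{|N|}z^k$, evaluated at $z=1-s$. If votes for small classes were ignored, $\Phi$ would therefore equal
$$\Phi_0=\sum_ip_i[W_i]_0=\Big[\sum_ix_iW_i\Big]_{-1}.$$
In the limit all draws from small classes are distinct. They affect the vote only when every $N_j\le1$, and then all $k$ ballots tie. Consequently
$$\Phi=\Phi_0-\frac shQ(1-s)+\sum_{U\ne\emptyset}p^U\Big(\sum_{j\in U}p_j\Big)\Big\{Q_1^{(|U|-1)}(1-s)-\frac{Q^{(|U|)}(1-s)}{|U|}\Big\}.\tag{11}$$

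**LEMMA 7.** *We have $|Q|,|Q_1|\le K^C$ on $[0,1]$. For $4\le h\le K$, we have $|Q|\le K^{Ch^2}$ on the two complex triangles with vertices $0,\ 1,\ e^{\pm2\pi i/h}$.*

PROOF. A real polynomial $q$ of degree $n$ on a convex body of minimal width $w$ satisfies $\|\nabla q\|\le4n^2\|q\|/w$ in the supremum norm (Wilhelmsen (1974)). The width of $\Sigma_h$ is at least $h^{-1/2}$, and all degrees below are $O(K^2)$. So each differentiation costs a factor of at most $K^C$. By the mean value theorem, so does an exact division by $p_i-p_j$ on $\Sigma_h$, or by $z$ or $1-z$ on $[0,1]$.

For $h=1$ and $z=1-s$, formula (11) reads
$$s-\Phi=z(1-z)\{Q_1+(1-z)Q_1'\}.$$
The left side is bounded by (9), and the expression in braces has derivative $(1-z)Q_1''$. Hence $|Q_1''|\le K^C$. The values of $Q_1$ and $Q_1'$ at $1$ now give the first assertion.

Let $4\le h\le K$, and call a polynomial *moderate* on a set if it is bounded there by $K^{Ch^2}$. By (9), (11) and the first assertion, $\Phi_0$ is moderate on $\Sigma_h$. So is $\Omega=(-1)^{h-1}\partial_1\cdots\partial_h\Phi_0$.

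Let $e_1=s,\ e_2,\dots,\ e_h=v$ be the elementary symmetric functions. Their Jacobian is $\pm\prod_{i<j}(p_i-p_j)$, and its cofactors are at most $h!$ in modulus on $\Sigma_h$. By Cramer's rule, the derivative of a moderate symmetric polynomial with respect to any $e_b$ is again moderate.

Lemma 1 gives
$$(-1)^{h-1}\partial_1\cdots\partial_h\sum_ix_iW_i=\sum_i\sum_{U\ni i}\omega_{|U|}\,\partial_i(x_iH_U).$$
The full set $U$ contributes a function of $s$ and $v$ only. For $|U|=b<h$, the operator $\partial_ix_i$ multiplies the $l$th term of (5) by $l+2-x_i$, and
$$\sum_{|U|=b}\ \sum_{i\in U}(l+2-x_i)x^U=\big(b(l+2)-s\big)e_b+(b+1)e_{b+1}.$$
Also $\omega_{b-1}/\omega_b=(h-b+1)/(b-1)$. By (10), for $2\le b\le h-1$ we obtain $\partial\Omega/\partial e_b=\omega_b\xi_b$, where
$$\xi_b(s,v)=\sum_{l\ge0}\frac{v^l}{l!^h(l+1)^b}\Big\{\Big(\frac{bh(l+1)}{b-1}+b\Big)Q^{(hl+h+b-1)}(1-s)-sQ^{(hl+h+b)}(1-s)\Big\}.$$
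Thus $\xi_2$ and $\xi_3$ are moderate. Direct differentiation gives
$$-\partial_s\xi_2-\partial_v(v\xi_3)=\frac h2\sum_l\frac{v^l}{l!^h(l+1)}\,Q^{(hl+h+2)}(1-s).$$

Multiply this by $v$, differentiate in $v$, and substitute $v=(\rho/h)^h$. For given $s$, the product $v$ takes every value in $[0,(s/h)^h]$. Hence
$$\sum_l\frac{\rho^{hl}}{h^{hl}\,l!^h}\,Q^{(hl+h+2)}(1-s)\tag{12}$$
is moderate on the triangle $0\le\rho\le s\le1$.

Let $V_j$ have the beta law with parameters $1$ and $j/h$. Then
$$\frac{h^{hl}\,l!^h}{(hl)!}=\prod_{j=1}^{h-1}\frac{l!}{(j/h)_l}=\prod_{j=1}^{h-1}\Big(1+\frac{hl}j\Big)EV_j^l .$$
For each $j$ in turn, replace $\rho$ by $\rho V_j^{1/h}$ in (12), take the expectation, and apply $1+j^{-1}\rho\,\partial_\rho$. The result is moderate on the same triangle, and equals
$$\sum_l\frac{\rho^{hl}}{(hl)!}\,Q^{(hl+h+2)}(1-s)=\frac1h\sum_{\zeta^h=1}Q^{(h+2)}(1-s+\rho\zeta).$$

Fix a root $\zeta$ and apply $\prod_{\zeta'\ne\zeta}(\partial_\rho+\zeta'\partial_s)$, the product being over the other roots. This removes all the other terms and leaves $\zeta^{-1}Q^{(2h+1)}(1-s+\rho\zeta)$. So $Q^{(2h+1)}$ is moderate on the triangle with vertices $0,1,\zeta$. Since $|Q^{(j)}(1)|\le K^{C(j+1)}$, Taylor's formula at $1$ completes the proof. ∎

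**LEMMA 8.** *Let $\delta=(\log K)/K$. Then $|Q|\le K^C$ at every complex point within distance $\delta$ of $[1/2,1]$.*

PROOF. In the variable $\lambda=1-z$, the two triangles of Lemma 7 cover the sector $|\lambda|\le4/h$, $\operatorname{Re}\lambda\ge\pi|\lambda|/h$. Choosing $h=\lceil\pi|\lambda|/\operatorname{Re}\lambda\rceil$ gives
$$\log|Q(1-\lambda)|\le C\Big(\frac{|\lambda|}{\operatorname{Re}\lambda}\Big)^2\log K\qquad\text{if }\ \operatorname{Re}\lambda\ge\max\Big(2|\lambda|^2,\frac{5|\lambda|}K\Big)>0.\tag{13}$$
The bound on $[0,1]$ and the Chebyshev growth estimate also give $\log|Q(z)|\le CK\log(2+|z|)$ everywhere.

For $\operatorname{Re}w\le0$ put
$$\psi(w)=w+\delta(1-w/\delta)^{3/4}-18w^2 .$$
Let $y$ be real, $|y|\le1/18$, and $u=|1-iy/\delta|$. Then
$$\operatorname{Re}\psi(iy)\ge\delta u^{3/4}/3+18y^2,\qquad|\psi(iy)|\le3\delta u=3\sqrt{\delta^2+y^2}.$$
So (13) applies for large $K$, and gives $\log|Q(1-\psi(iy))|\le Cu^{1/2}\log K$. For $|y|>1/18$ we use the bound $CK\log(2+|y|)$.

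The function $\log|Q(1-\psi(w))|$ is subharmonic in the left half-plane and grows at most logarithmically. It is therefore at most the Poisson integral of these boundary bounds. Seen from a point with $|w|=30\delta$, the set $\{|y|>Y\}$ has harmonic measure at most $C\delta/Y$. On this semicircle we conclude that
$$\log|Q(1-\psi(w))|\le C\log K+CK\delta\le C\log K .$$

On the semicircle $|\psi(w)-w|\le|w|/2$. The endpoints of its image are conjugate and have real part greater than $4\delta$. On the segment joining them, (13) again gives the bound $C\log K$. The image and the segment form a closed curve that winds once around the disc $|\lambda|\le2\delta$. By the maximum principle, $|Q(1-\lambda)|\le K^C$ on that disc. The remaining points lie in the triangles for $h=4$. ∎

**LEMMA 9.** *Under the conditions of Theorem 3 there is an $\eta>0$ such that*
$$\max_{k\le\log n}|L_n^{(k)}-R^{(k)}|=O(n^{-\eta})\qquad\text{a.s.}$$

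PROOF. Cover the ball of radius $n^{1/(4d)}$ by $O(\sqrt n)$ disjoint cubes of side $n^{-1/(4d)}$. Only $O(k\sqrt n)$ sample points can lie in cubes containing at most $k$ of them. So, except with probability $O(kn^{-1/2}+n^{-r/(4d)})$, the $k$ neighbours of $X_1$ lie within $O(n^{-1/(4d)})$ of it. Their labels can then be coupled with independent draws from $p(X_1)$, with failure probability $O(kn^{-1/(4d)})$. This bounds $|EL_n^{(k)}-R^{(k)}|$.

By Stone's lemma (Devroye, Györfi and Lugosi (1996), Chapter 11), in a set of distinct points each is among the $k$ nearest neighbours of $O_d(k)$ others. Changing one observation, together with its tie-breaking variable, thus changes $L_n^{(k)}$ by $O_d(k/n)$. McDiarmid's inequality gives, for some $c_d>0$,
$$P\big(|L_n^{(k)}-EL_n^{(k)}|>n^{-1/4}\big)\le2\exp(-c_d\sqrt n/k^2).$$
The Borel–Cantelli lemma finishes the proof. ∎

**PROOF OF THEOREM 1.** By Lemmas 2 and 3,
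$$I:=\frac1Z\int_{K/8}^{K/4}\frac{f(t)}{t^m}\,g(t)\,dt=\frac1Z\sum_{\zeta^M=1}\int\zeta^{-b}F(s-\rho\zeta)\,d\nu .$$
By Lemma 4, the term $\zeta=1$ lies between $0$ and $C_\gamma B(M/K)^{2\gamma}$.

For $\zeta\ne1$ we have $\operatorname{Re}(s-\rho\zeta)\ge0$, and the distance from $s$ to the ray through $\zeta$ is at least $s/M$. By (7) and (2), these terms have total modulus at most
$$CMJ^{2m}\sum_{S\ge1}(2MS)^{3M}e^{-J\sqrt S/6}\le e^{-J/8}.$$

Lemmas 3 and 4 also give
$$\sum_{k=1}^K|a_k|\le\frac1Z\int_{K/8}^{K/4}\frac{|f(t)|}{t^m}\,dt\le CJ^{2m}e^{J/6}\le e^J .$$
A Poisson variable with mean in $[K/8,K/4]$ falls outside $[1,K]$ with probability at most $2e^{-K/8}$. Hence both $|\sum a_k-1|$ and $|\sum a_k(R^{(k)}-R^*)-I|$ are at most $2e^{J-K/8}$. Since $J\le K/128$ and $e^{-cK/M}\le C_\gamma(M/K)^{2\gamma}$, the theorem follows. ∎

**PROOF OF THEOREM 2.** Let $E_n$ be the least uniform error in approximating $|y|$ on $[-1,1]$ by polynomials of degree at most $n$. Bernstein (1914) proved that $nE_n\to\beta$.

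(a) Let $p=((1+y)/2,(1-y)/2)$. Then $p^*=(1+|y|)/2$ and $A_k=(1+yu_k(y))/2$, where $u_k(y)=E\operatorname{sign}(N_1-N_2)$. We have $u_k(0)=0$, and differentiation of the binomial tail gives
$$u_{2l+1}'(y)=u_{2l+2}'(y)=(2l+1)\binom{2l}l4^{-l}(1-y^2)^l.\tag{14}$$
So $1,A_1,\dots,A_K$ span the even polynomials of degree at most $2\lceil K/2\rceil$. By Lemma 5, $\mathcal E(K,2)=E_{2\lceil K/2\rceil}/2$.

(b) The lower bound follows from $\mathcal E(K,M)\ge\mathcal E(K,2)$. The upper bound follows from Theorem 1 and (1).

(c) The upper bound follows from (1). For the lower bound we may assume that $K$ is large, because $\mathcal E(K,2)>0$.

Take $h=2$ and $p=((1+y)/8,(1-y)/8)$, so that $s=1/4$. Write $\tilde Q(z)=Q((3+z)/4)=\sum_j\tilde\alpha_jz^j$. Conditioning on the number of votes for these two classes gives, with $u_0=0$,
$$\Phi_0=\frac18\Big(1+y\sum_j\tilde\alpha_ju_j(y)\Big).$$
Put $\varrho=\sqrt{1-y^2}$. Checking on monomials by means of (14), we find
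$$\sum_j\tilde\alpha_ju_j'(y)=\frac1\pi\int_0^\pi\Big(1+\frac{\cos t}\varrho\Big)\tilde Q'(\varrho\cos t)\,dt .$$
For complex $y$ with $|y|\le\sqrt\delta$, the point $(3+\varrho\cos t)/4$ lies within $\delta/4$ of $[1/2,1]$. Lemma 8 and Cauchy's estimate give $|\Phi_0|\le K^C$ on this disc. By (11) and Lemma 7, the same holds for $\Phi$.

For a suitable $n=O(\log K)$, the Taylor polynomial of $\Phi$ of degree $n$ in $y$ is therefore within $K^C2^{-n}\le K^{-2}$ of $\Phi$ on $[-\sqrt\delta/2,\sqrt\delta/2]$. By (9), it approximates $(1+|y|)/8$ on that interval within $C(\varepsilon+K^{-2})$. Hence
$$C(\varepsilon+K^{-2})\ge\frac{\sqrt\delta}{16}E_n\ge\frac{c\sqrt\delta}{\log K}=\frac c{\sqrt{K\log K}},$$
which proves (c). ∎

**PROOF OF THEOREM 3.** For large $n$ condition (2) holds, and $\sum|a_k|\le e^{K/M}=n^{o(1)}$. By Lemma 9,
$$\sum a_k\big(L_n^{(k)}-R^{(k)}\big)=O(n^{-\eta/2})\qquad\text{a.s.}$$
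Theorem 1 gives the first assertion. The second follows from $L_n^{(k^*)}=\min_{k\le K}R^{(k)}+O(n^{-\eta})$ a.s. ∎

## 3. Discussion

The lower bounds are not caused by irregular distributions. By Carathéodory's theorem, the two laws in Lemma 5 may be taken finitely supported. Choose one Lipschitz $p(\cdot)$ that equals each support point on some ball, and realise the two laws by smooth densities on these balls. Mixing both densities with the same small proportion of a normal density makes them positive. The first $K$ errors remain equal, and the gap between the Bayes risks changes arbitrarily little.

The results concern the estimation of $R^*$; they do not improve the classifier itself. The constants in (2) and (3) are large and have not been optimised. For small $K$, the approximation problem in Lemma 5 gives the best weights.

Two gaps remain. We do not know whether the factor $\sqrt{\log K}$ in Theorem 2(c) can be removed, nor whether the factor $M$ in Theorem 2(b) has the right order.

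## REFERENCES

BERNSTEIN, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* **37**, 1–57.

CHEN, G.-J. and WANG, Y. H. (1994). Asymptotical optimality of adaptive nearest neighbour discrimination. In *Multivariate Analysis and Its Applications*, IMS Lecture Notes–Monograph Series **24**.

COVER, T. M. and HART, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* **13**, 21–27.

DEVROYE, L. (1981). On the asymptotic probability of error in nonparametric discrimination. *Ann. Statist.* **9**, 1320–1327.

DEVROYE, L., GYÖRFI, L. and LUGOSI, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer.

EHLICH, H. and ZELLER, K. (1964). Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.* **86**, 41–44.

*Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates.* Preprint, arXiv:2612.48663.

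INGHAM, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* **9**, 29–32.

KIRYAKOVA, V. (1994). *Generalized Fractional Calculus and Applications.* Longman.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

LIU, Y. (2026). When can voting help, hurt, or change course? Exact structure of binary test-time aggregation. arXiv:2605.05592.

SNAPP, R. R. and XU, T. (1995). Estimating the Bayes risk from sample data. *Advances in Neural Information Processing Systems* **8**.

WILHELMSEN, D. R. (1974). A Markov inequality in several dimensions. *J. Approx. Theory* **11**, 216–220.

WISLER, A., BERISHA, V., SPANIAS, A. and HERO, A. O. (2018). Direct estimation of density functionals using a polynomial basis. *IEEE Trans. Signal Process.* **66**; arXiv:1702.06516.
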